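\documentclass{llncs}
\usepackage{amsmath,amssymb,url}

\begin{document}
\title{Socially Optimal Multi-user Online Learning with\\
Square-root Regret from Own Rewards Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider $M$ users sharing $N$ wireless channels, where the mean reward of a
channel is an unknown function of the number of users on it. Tekin and Liu
obtained regret $O(n^{(2M-1+2\gamma)/(2M)})$ against the socially optimal
allocation when each user knows $M$ and learns how many users share its channel.
We obtain regret $O((M^7+M^3N^2\ln N)\sqrt n)$ with neither piece of
information. The users are anonymous and see only their own rewards. The hidden
constant is absolute, and the interference may be arbitrarily weak or
non-monotone. Given an upper bound on $M$, the same algorithm has the optimal
dependence on both the horizon and the optimality gap. Without such a bound, we
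show that logarithmic regret is impossible, and that a guarantee of order
$M^a\sqrt n$ costs regret $n^{\Theta(1/a)}$ on some fixed instances.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns decentralized spectrum sharing with unknown channels. In
each time slot each of $M$ users selects one of $N$ channels. Its reward depends
on the random state of that channel and on the \emph{load}, that is, the number
of users who made the same choice. The goal is to maximize the sum of the
rewards. The best allocation may put several users on one channel, and it need
not be a Nash equilibrium.

We address two questions: (1) how fast can the social optimum be approached by
users who observe nothing but their own rewards, and (2) what is gained by
knowing how many users there are?

Tekin and Liu \cite{tl11} studied this problem with rewards $r_j(t)g_j(k)$,
where $r_j(t)$ is the iid rate of channel $j$, $k$ is its load, and $g_j$ is an
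unknown interference function (IF). In their case (C1) the users know neither
$M$ nor the loads. Their result for this case is convergence of Exp3 to pure
Nash equilibria, which may be inefficient. In their case (C2) each user knows
$M$ and observes the load of its channel. Their main regret bound
\cite[Theorem~2]{tl11} is for this case: if the optimal allocation is unique,
the regret after $n$ slots is $O(n^{(2M-1+2\gamma)/(2M)})$ for arbitrarily small
$\gamma>0$. The exponent tends to one as $M$ grows, and the constant depends on
the instance.

We improve the rate and drop the extra information at the same time. Let
$\Delta$ be the welfare gap between the best and the second best allocation.

Our first and main result (Theorem~\ref{thm:main}) is in case (C1). One policy,
depending only on $N$, has regret at most
\[
C\,(M^7+M^3N^2\ln N)\sqrt n
\]
for all $n$, all $M$, all rate distributions and all IFs, where $C$ is an
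absolute constant. The users have no identifiers and no shared randomness, and
the optimum need not be unique. The rate $\sqrt n$ cannot be improved even by a
central controller.

The second result (Theorem~\ref{thm:known}) assumes that the users know a number
$m\ge M$, as they do in (C2). The loads are still unobserved. For a horizon $T$
the regret is then of order $\min\{\sqrt T,\ln(e+T\Delta^2)/\Delta\}$, up to a
polynomial in $m$ and $N$, without knowledge of $\Delta$. Without a horizon it
is of order $(\ln n)/\Delta$.

The third result (Theorem~\ref{thm:lower}) shows that this difference between
the two settings is real. No policy in (C1) has logarithmic regret on every
instance with $\Delta>0$. Moreover, a policy with worst-case regret
$O(M^a\sqrt n)$ has regret $\Omega(n^{1/(2a)})$ on a certain fixed instance. For
every $a\ge7$ we attain the worst-case bound together with $O(n^{3/a})$ on every
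instance with $\Delta>0$.

The closest earlier results are as follows. Tekin and Liu \cite{tl12} obtained
logarithmic regret with observed loads, prearranged exploration sequences and a
known lower bound on $\Delta$, and near-logarithmic regret without that bound.
Bande, Magesh and Veeravalli \cite{bmv} obtained $O(\Delta^{-2}\log n)$ without
observing loads, for users who have identifiers and know $M$ and a lower bound
on $\Delta$. Magesh and Veeravalli \cite{mv} allow user-dependent rewards and
unknown $\Delta$. Their bound $O(\log^{1+\delta}n)$ has instance-dependent
constants, and assumes identifiers and rewards that vanish above a certain load.
Shi and Shen \cite{ss} consider $M\le N$ and two reward levels per channel, with
and without collision. Their logarithmic and $\sqrt{n\log n}$ bounds rely on a
separation between these levels, on which the cost of communication depends. To
our knowledge, no square-root bound that is uniform over all IFs was known in
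case (C1).

Much more is known when colliding users receive zero; see the survey
\cite{survey}. In that model collision sensing is needed neither for logarithmic
regret \cite{lm,hct,pbj} nor for square-root regret up to logarithms
\cite{bbs,gan}. Channels with unknown capacities are treated in \cite{wxl,hp}.
In these models the form of the interference is known, and overloading a good
channel has a large effect. In ours a good channel may react to the load very
weakly, or only at one unknown load.

We use several existing ideas. Signalling by deliberate interference is central
to the work of Boursier and Perchet \cite{sic}. Looking first for a channel good
enough to signal on appears in \cite{hct,pbj}, and signalling through noisy
rewards in \cite{ss}. Numbering anonymous users over an OR channel is a standard
task in the beeping model \cite{cdt}, and we use the classical coin-tossing
election \cite{prodinger}. Our confidence levels are those of the elimination
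algorithm of Auer and Ortner \cite{ao}. Two points are specific to this paper.
First, we only ever signal on channels where a weak signal is also a cheap one,
so that the strength of the interference drops out of the bound. Second, the
users guess $M$ separately at each accuracy level, and the guess
\emph{decreases} as the accuracy increases.

Section~\ref{sec:prelim} gives the model, and Sect.~\ref{sec:probe} the
signalling routine. Sections~\ref{sec:main}, \ref{sec:known} and \ref{sec:lower}
contain the three results. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

The users are $\mathcal M=\{1,\dots,M\}$ and the channels are
$\mathcal N=\{1,\dots,N\}$, with $M\ge1$ and $N\ge2$. In slot $t$ user $i$
selects a channel $\sigma_i(t)$ and receives a reward $h_i(t)\in[0,1]$. Let
$K_j(t)$ be the load of channel $j$. Let $\mathcal F_t$ be generated by all
rewards before slot $t$ and all coin tosses made up to the choice of the
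channels for slot $t$. We assume only that there are functions
$v_j:\mathcal M\to[0,1]$ with
\begin{equation}\label{eq:model}
E[h_i(t)\mid\mathcal F_t]=v_j(K_j(t))\qquad\text{when }\sigma_i(t)=j .
\end{equation}
Rewards in the same slot may be arbitrarily dependent. The model of \cite{tl11},
which we call the \emph{product model}, is the case $h_i(t)=r_j(t)g_j(K_j(t))$
with $r_j,g_j\in[0,1]$. There $v_j(k)=E[r_j(t)]\,g_j(k)$.

As in \cite{tl11}, the users are non-strategic, start together in slot $1$, and
use common channel labels. In a \emph{(C1) policy} all users run the same
program with independent private coins. The program may depend on $N$ but not on
$M$, and it sees only the user's own actions and rewards.

An \emph{allocation} is a vector $\kappa=(\kappa_1,\dots,\kappa_N)$ of
nonnegative integers with sum $M$. It is \emph{supported on}
$A\subseteq\mathcal N$ if $\kappa_j=0$ for $j\notin A$. Its welfare is
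$W(\kappa)=\sum_{j:\kappa_j>0}\kappa_jv_j(\kappa_j)$, and its \emph{loss} is
$v^*-W(\kappa)$, where $v^*=\max_\kappa W(\kappa)$. The regret is the expected
total loss,
\[
R(n)=nv^*-E\sum_{t=1}^n\sum_{i=1}^Mh_i(t)
    =E\sum_{t=1}^n\bigl(v^*-W(K(t))\bigr).
\]
It is nondecreasing in $n$. If the optimal allocation is unique, $\Delta$ is the
smallest loss of any other allocation. Otherwise $\Delta=0$.

The analysis uses the quantities
\begin{gather*}
\bar v_j=\max_{k\in\mathcal M}v_j(k),\qquad \bar v=\max_j\bar v_j,\qquad
\lambda_j=\bar v-\bar v_j,\\
G(x)=\{j:\lambda_j\le x\},\qquad J_j=\max_{1\le k<M}|v_j(k+1)-v_j(k)| ,
\end{gather*}
with $J_j=0$ if $M=1$. Note that
\begin{equation}\label{eq:osc}
\bar v_j-MJ_j\le v_j(k)\le\bar v_j\qquad\text{for all }k\in\mathcal M .
\end{equation}
Fix a channel $j^*$ with $\lambda_{j^*}=0$. We write $D=M^3N^2\ln N$, and $C$
denotes an absolute constant that may change from line to line.

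Let $X_1,\dots,X_d\in[0,1]$ be an adapted sequence, and let $\bar X_u$ be the
conditional mean of $X_u$ given the past. For any fixed choice of signs, the
Azuma--Hoeffding inequality states that
\begin{equation}\label{eq:azuma}
P\Bigl(\Bigl|\sum_{u=1}^d\pm(X_u-\bar X_u)\Bigr|\ge y\Bigr)\le2e^{-2y^2/d}.
\end{equation}
If $X_u\in\{0,1\}$, then for every real $\beta$ we also have
\begin{equation}\label{eq:mgf}
E[e^{\beta X_u}\mid\text{past}]\le\exp\bigl((e^\beta-1)\bar X_u\bigr).
\end{equation}

\section{Signalling through Unknown Interference}\label{sec:probe}

The routine Probe in Fig.~\ref{fig:probe} is used both to detect interference
and to send bits through it. Its common parameters are a sensitivity
$\eta\in(0,1]$, an integer guess $m\ge2$ of the number of users, and a
confidence parameter $z\ge16$. User $i$ has a private nonempty set
$O_i\subseteq\mathcal N$ of permitted channels and a private bit $x_i$. It is
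\emph{mobile for $j$} if $j\in O_i$ and $|O_i|\ge2$.

The load at which a channel reacts is unknown. The users therefore sweep through
all loads, by varying the probability $p$ with which they join the channel.

\begin{figure}[htb]
\fbox{\begin{minipage}{0.96\columnwidth}
Probe$(\eta,m,z)$ (for user $i$, with set $O_i$ and bit $x_i$)
\begin{enumerate}
\item Set $q=1/(96m^3)$, $b=\lceil\eta^{-2}\ln(2/q)\rceil$ and
$\rho=\lceil4\ln z\rceil$.
\item For $j=1,\dots,N$ and for $p=\frac1{2m},\frac2{2m},\dots,1$, perform
$6m^2\rho$ trials of $2b$ slots each, with fresh coins. In each trial:
\begin{enumerate}
\item If not mobile for $j$, play $\min O_i$ throughout.
\item If mobile for $j$, let $j'=\min(O_i\setminus\{j\})$. With probability
$x_i/m$, \emph{toggle}: play $j$ for $b$ slots and then $j'$ for $b$ slots.
\item If mobile and not toggling, \emph{listen} with probability $p$, that is,
play $j$ throughout. With probability $1-p$ play $j'$ throughout.
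\item If listening, record an \emph{alarm} for $j$ when the average rewards in
the two halves of the trial differ by at least $2\eta$.
\end{enumerate}
\item Channel $j$ is \emph{heard} if at least $\rho$ alarms were recorded for it.
\end{enumerate}
\end{minipage}}
\caption{Pseudocode of Probe}\label{fig:probe}
\end{figure}

Probe lasts exactly $24Nm^3\rho b\le CNm^3\eta^{-2}\ln m\ln z$ slots. Let
$w(m)=\lceil\log_2(96m^3)\rceil$.

\begin{lemma}\label{lem:probe}
Suppose that $m\ge M$ and that all users start Probe$(\eta,m,z)$ in the same
slot. Conditionally on the past, the following hold for each user $i$ and
channel $j$.
\begin{enumerate}
\item[(i)] If no user other than $i$ has bit $1$, or if $J_j\le\eta/w(m)$, then
$i$ hears $j$ with probability at most $1/z$.
\item[(ii)] If some user other than $i$ has bit $1$, all users are mobile for
$j$, and $J_j\ge3\eta$, then $i$ hears $j$ with probability at least $1-1/z$.
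\end{enumerate}
\end{lemma}

\begin{proof}
Consider a trial for channel $j$, and condition on the past and on the coins of
the trial. The load of $j$ is constant on each half, and the two loads differ by
the number of togglers. Suppose that $i$ listens. By (\ref{eq:azuma}), the
difference of its two averages deviates from its mean by $\eta$ or more with
probability at most $2e^{-b\eta^2}\le q$. Let $S$ be the total number of alarms
that $i$ records for $j$.

(i) Write $w=w(m)$. If no other user has bit $1$, the mean difference is zero
whenever $i$ listens. If $J_j\le\eta/w$, its absolute value is at most $\eta$
unless more than $w$ users toggle. The probability of that event is at most
\[
\binom M{w+1}m^{-(w+1)}\le\frac1{(w+1)!}\le2^{-w}\le q .
\]
In both cases each of the $12m^3\rho$ trials gives an alarm with conditional
probability at most $2q$. These bounds sum to $\rho/4$. By (\ref{eq:mgf}) with
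$\beta=1$,
\[
P(S\ge\rho)\le\exp\bigl(-\rho+(e-1)\rho/4\bigr)\le e^{-\rho/4}\le1/z .
\]

(ii) Fix $i'\ne i$ with $x_{i'}=1$, and fix $1\le k<M$ with
$|v_j(k+1)-v_j(k)|\ge3\eta$. In a given trial, $i'$ is the only toggler with
probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$. Given this,
exactly $k$ of the other users listen with probability
\[
f(p)=\binom{M-1}kp^k(1-p)^{M-1-k}.
\]
Given both events, $i$ is a listener with probability $k/(M-1)\ge1/m$. It then
records an alarm with probability at least $1-q$. Since $(1-q)/e\ge1/3$, the
trial gives an alarm with conditional probability at least $f(p)/(3m^2)$.

The function $f$ is unimodal, takes values in $[0,1]$, and has integral $1/M$.
For $0<y<1$ the set $\{p\in(0,1]:f(p)>y\}$ is an interval. If its length is $x$,
it contains at least $2mx-1$ points of the grid of values of $p$. Integrating
over $y$ shows that the sum of $f$ over the grid is at least $2m/M-1\ge1$. Hence
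the lower bounds on the alarm probabilities sum to at least
$6m^2\rho/(3m^2)=2\rho$. By (\ref{eq:mgf}) with $\beta=-1$,
\[
P(S<\rho)\le\exp\bigl(\rho-2(1-e^{-1})\rho\bigr)\le e^{-\rho/4}\le1/z .
\]
\qed
\end{proof}

\section{An Algorithm for Socially Optimal Allocation with Square-root Regret
(Unknown Number of Users)}\label{sec:main}

The algorithm Screen-or-Signal (SOS) rests on the following observation. Suppose
that the channels still in use differ in quality by about $\theta$, and that the
interference on them is also of size about $\theta$. Sending a bit takes about
$\theta^{-2}$ slots, but each slot loses only about $\theta$. Up to factors
involving $M$ and $N$, coordinating thus costs $1/\theta$, while not
coordinating costs $\theta T$ over $T$ slots. The smaller of the two is at most
$\sqrt T$. When $\theta\sqrt T$ is large there is slack, which pays for a large
guess of $M$. When it is small, a wrong guess does little harm.

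SOS takes a horizon $T\ge16$, which we later remove by doubling. Put
\[
\theta_\ell=4^{-\ell},\qquad z_\ell=T\theta_\ell^2,\qquad
H=\max\{\ell:z_\ell\ge16\},
\]
so that $16\le z_H<256$. SOS also takes integer guesses $m_0,\dots,m_H\ge2$. Put
\[
\eta_\ell=\frac{\theta_\ell}{96m_\ell},\qquad
\eta'_\ell=\frac{\eta_\ell}{3w(m_\ell)},\qquad
c_\ell=\frac{m_\ell^5\,(\ln m_\ell)^3\ln z_\ell}{\theta_\ell}.
\]

In Stage~1 (Fig.~\ref{fig:one}) each user discards bad channels on its own, for
as long as nobody detects interference. Users may disagree about which channels
are bad. For this reason user $i$ keeps an inner set $I_i$ and an outer set
$O_i$, chosen so that every inner set lies in every outer set with high
probability.

\begin{figure}[htb]
\fbox{\begin{minipage}{0.96\columnwidth}
SOS, Stage 1 (for user $i$)

\smallskip
Set $I_i=O_i=\mathcal N$. In phase $\ell=0,1,\dots,H$:
\begin{enumerate}
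\item \emph{Test.} Run Probe$(\eta_\ell,m_\ell,z_\ell)$ with bit $1$. Set
$x_i=1$ if $|I_i|\ge2$ and a channel in $I_i$ was heard. Otherwise set $x_i=0$.
\item \emph{Alert.} Run Probe$(\eta'_\ell,m_\ell,z_\ell)$ with bit $x_i$. If
$x_i=1$ or any channel was heard, set $s=\ell$ and go to Stage~2.
\item \emph{Screen.} For $j=1,\dots,N$, spend
$\lceil512\,\theta_\ell^{-2}\ln(2z_\ell)\rceil$ slots on $j$ if $j\in I_i$, and
on $\min I_i$ otherwise. For $j\in I_i$ let $u_{ij}$ be the average reward in
the $j$th block, and let $\hat\lambda_{ij}=\max_{j'\in I_i}u_{ij'}-u_{ij}$. Set
\[
O_i\leftarrow\{j\in I_i:\hat\lambda_{ij}\le\tfrac52\theta_{\ell+1}\},\qquad
I_i\leftarrow\{j\in I_i:\hat\lambda_{ij}\le\tfrac32\theta_{\ell+1}\}.
\]
\end{enumerate}
In phase $H+1$, play $\min I_i$ forever.
\end{minipage}}
\caption{Pseudocode of Stage 1}\label{fig:one}
\end{figure}

In Stage~2 (Fig.~\ref{fig:two}) the sets $I_i$ and $O_i$ are frozen. A
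\emph{signal} is one execution of Probe$(\eta'_s,m_s,z_s)$. A user
\emph{receives} $1$ if it hears some channel, and $0$ otherwise. The signal is
\emph{correct} if every user receives the OR of the bits of the other users. The
users first number themselves, and then user number $1$ directs the learning.

Following \cite{tl11}, we call a pair $(j,k)\in\mathcal N\times\mathcal M$ an
\emph{arm}. An allocation $\kappa$ \emph{uses} the arms $(j,\kappa_j)$ with
$\kappa_j>0$. For a set of arms $\mathcal A$, let $\mathcal K(\mathcal A)$ be
the set of allocations that use only arms in $\mathcal A$.

\begin{figure}[htb]
\fbox{\begin{minipage}{0.96\columnwidth}
SOS, Stage 2

\smallskip
\emph{Numbering.} Initially all users are unnumbered contenders, with a counter
equal to $0$. Repeat the following four signals. Users not told to send $1$ send
$0$.
\begin{enumerate}
\item Each contender tosses a fair coin and sends $1$ on heads. A contender with
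tails that receives $1$ withdraws.
\item Contenders send $1$. A contender that receives $0$ is the winner.
\item The winner sends $1$. Whoever sends or receives $1$ increases its counter.
The winner takes the counter as its number and stops contending. Every
unnumbered user that receives $1$ becomes a contender.
\item Unnumbered users send $1$. Whoever sends and receives $0$ ends the
numbering, and takes its counter as the value of $M$.
\end{enumerate}
\emph{Learning.} User number $1$ is the leader. Let $\mathcal A_s$ be the set of
arms used by allocations supported on the leader's inner set. For each such arm
the leader picks one of these allocations that uses it, called its
\emph{witness}. In round $\ell=s,s+1,\dots$:
\begin{enumerate}
\item The round is \emph{final} if all witnesses coincide or if $\ell=H+1$. For
each $(j,k)\in\mathcal A_\ell$ the leader forms an assignment of users to
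channels that realizes the witness and puts the leader on $j$. It pads the list
to length $MN$ by repetition. It sends the list, and one bit saying whether the
round is final, in $1+M^2N\lceil\log_2N\rceil$ signals.
\item If the round is final, all users play the first assignment forever.
\item Otherwise they play each assignment for
$d_\ell=\lceil\theta_\ell^{-2}\ln(2MNz_\ell)\rceil$ slots. For each
$(j,k)\in\mathcal A_\ell$, let $\hat v_j(k)$ be the leader's average reward in
the corresponding block. Let $\hat W$ be the welfare computed from $\hat v$, and
let
\[
\mathcal C_\ell=\Bigl\{\kappa\in\mathcal K(\mathcal A_\ell):
\hat W(\kappa)\ge\max_{\mathcal K(\mathcal A_\ell)}\hat W-2M\theta_\ell\Bigr\}.
\]
The set $\mathcal A_{\ell+1}$ consists of the arms used by members of
$\mathcal C_\ell$, and their witnesses are picked from $\mathcal C_\ell$.
\end{enumerate}
\end{minipage}}
\caption{Pseudocode of Stage 2}\label{fig:two}
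\end{figure}

After an error, a user may face an instruction that is undefined or that names a
channel outside $O_i$. It then plays $\min O_i$ for the rest of the run. Thus on
every sample path the set $O_i$ only shrinks, and user $i$ never leaves it. In
the analysis we let the run continue beyond slot $T$, and count only the loss in
the first $T$ slots.

Call phase $\ell$ \emph{regular} if all users begin it, necessarily in the same
slot, and the following hold at its start.
\begin{enumerate}
\item[(R1)] $G(\theta_\ell)\subseteq I_i\subseteq G(2\theta_\ell)\subseteq
O_i\subseteq G(3\theta_\ell)$ for every user $i$.
\item[(R2)] Every optimal allocation is supported on $G(\theta_\ell)$, and every
allocation supported on $G(3\theta_\ell)$ has loss at most $4M\theta_\ell$.
\end{enumerate}
Phase $0$ is regular, since $G(1)=\mathcal N$. From the start of a regular phase
$\ell$, every slot has loss at most $4M\theta_\ell$, \emph{whatever happens
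later}. The remaining loss is therefore at most
\begin{equation}\label{eq:safe}
4M\theta_\ell T=4Mz_\ell/\theta_\ell .
\end{equation}
For $\ell\le H$, each step of phase $\ell$ lasts at most $CNc_\ell/\theta_\ell$
slots. So does each signal if $s=\ell$. If phase $\ell$ is regular, each of
these has loss at most $CMNc_\ell$.

\begin{lemma}\label{lem:phase}
Suppose that phase $\ell\le H$ is regular and that $m_\ell\ge M$. With
conditional probability at least $1-3MN/z_\ell$, one of the following holds.
\begin{enumerate}
\item[(a)] Phase $\ell+1$ is regular.
\item[(b)] All users enter Stage~2 with $s=\ell$, and there is a channel $j$
with $J_j\ge3\eta'_\ell$ for which all users are mobile.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=\theta_\ell$ and $\theta'=\theta/4$. We exclude three events. The
first two are that, in the test or in the alert respectively, an outcome that
Lemma~\ref{lem:probe} bounds by $1/z_\ell$ occurs for some pair $(i,j)$. The
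third is that some $u_{ij}$ differs by more than $\theta/32$ from the average of
the conditional means in its block. By Lemma~\ref{lem:probe} and
(\ref{eq:azuma}), each event has probability at most $MN/z_\ell$.

By (R1), if $|I_i|\ge2$ and $j\in I_i$, then all users are mobile for $j$.

Suppose that some user $i$ sets $x_i=1$. Then $|I_i|\ge2$ and it heard some
$j\in I_i$. So all users are mobile for $j$, and
$J_j>\eta_\ell/w(m_\ell)=3\eta'_\ell$ by Lemma~\ref{lem:probe}(i). By
Lemma~\ref{lem:probe}(ii) every other user hears $j$ in the alert. This gives
(b).

Suppose now that $x_i=0$ for all $i$. Then nothing is heard in the alert, and
all users screen. If $|I_i|\ge2$ and $j\in I_i$, then $i$ did not hear $j$ in
the test, so $J_j<3\eta_\ell$. This follows from Lemma~\ref{lem:probe}(ii) if
$M\ge2$, and is trivial if $M=1$. Hence
\begin{equation}\label{eq:flat}
MJ_j\le\theta/32=\theta'/8\qquad\text{whenever }|I_i|\ge2\text{ and }j\in I_i .
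\end{equation}

We check (R1) for phase $\ell+1$. If $|I_i|=1$, then $I_i=G(\theta)=\{j^*\}$,
and all five sets in the new chain equal $\{j^*\}$. If $|I_i|\ge2$, then
(\ref{eq:osc}) and (\ref{eq:flat}) give $|u_{ij}-\bar v_j|\le\theta'/4$ for all
$j\in I_i$. As $j^*\in I_i$, we get $|\hat\lambda_{ij}-\lambda_j|\le\theta'/2$.
So for $j\in I_i$,
\[
\lambda_j\le\theta'\ \Rightarrow\ \hat\lambda_{ij}\le\tfrac32\theta'
\ \Rightarrow\ \lambda_j\le2\theta'\ \Rightarrow\
\hat\lambda_{ij}\le\tfrac52\theta'\ \Rightarrow\ \lambda_j\le3\theta' .
\]
Together with $G(2\theta')\subseteq G(\theta)\subseteq I_i$, this proves (R1).

We check (R2). If $G(\theta)=\{j^*\}$, then by (R2) for phase $\ell$ the only
optimal allocation puts everyone on $j^*$. Since
$G(\theta')=G(3\theta')=\{j^*\}$, (R2) holds again.

Otherwise $|I_i|\ge2$ for all $i$, and (\ref{eq:flat}) applies to all of
$G(\theta)$. A user on a channel of $G(3\theta')$ then has mean reward at least
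$\bar v-3\theta'-\theta'/8$. Since $v^*\le M\bar v$, an allocation supported on
$G(3\theta')$ has loss at most $4M\theta'$. Finally, suppose that $\kappa_j>0$
and $\lambda_j>\theta'$, and move these $\kappa_j$ users to $j^*$. Each of them
gains more than $7\theta'/8$. The users already on $j^*$ lose at most
$M\kappa_jJ_{j^*}\le\kappa_j\theta'/8$ in total. So $\kappa$ is not optimal.
\qed
\end{proof}

Let $L$ be the least $\ell\le H$ with $4M\theta_\ell<\Delta$, and let $L=H$ if
there is none. We record some elementary bounds. For $\ell\le H$ we have
$z_\ell\ge16^{H-\ell+1}$ and $1/\theta_\ell=\sqrt{T/z_\ell}$. Therefore
\begin{equation}\label{eq:sum1}
H-\ell+1\le\ln z_\ell,\qquad
\sum_{\ell=0}^H\frac{(\ln z_\ell)^5}{z_\ell^{1/12}}\le C,\qquad
\sum_{\ell=0}^H\frac{\ln z_\ell}{\theta_\ell}\le C\sqrt T .
\end{equation}
For $\ell\le L$ we have $\ln z_\ell\le(L-\ell+1)\ln z_L$ and
$\theta_\ell=4^{L-\ell}\theta_L$. Therefore
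\begin{equation}\label{eq:sum2}
\sum_{\ell=0}^L(L-\ell+1)\frac{\ln z_\ell}{\theta_\ell}
\le C\,\frac{\ln z_L}{\theta_L}\le Cc_L .
\end{equation}

\begin{lemma}\label{lem:two}
Suppose that phase $s\le L$ is regular, that $m_s\ge M$, and that alternative
(b) of Lemma~\ref{lem:phase} occurs in it. Then the conditional expected loss of
Stage~2 is at most $CD\bigl((L-s+1)c_s+c_L\bigr)$.
\end{lemma}

\begin{proof}
Stop the run at the end of the first incorrect signal, if there is one. Let $Q$
be the number of signals in the stopped run. For $s\le\ell\le H$, let $\pi_\ell$
be the probability that the stopped run reaches step~3 of round $\ell$.

\emph{Signals.} By Lemma~\ref{lem:probe} and (b), each signal is incorrect with
conditional probability at most $MN/z_s$. So the run is stopped with probability
at most $E[Q]MN/z_s$. By (\ref{eq:safe}), the expected loss after stopping is at
most $4M^2NE[Q]/\theta_s$. Each signal itself loses at most $CMNc_s$. Since
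$M\le m_s$, the two contributions total at most $CMNc_sE[Q]$.

While the signals are correct, the numbering behaves as follows. If an iteration
starts with at least two contenders, their coins disagree with probability at
least $1/2$, and then at least one withdraws. They never all withdraw. A
contender wins exactly when it is the only one left. So each winner takes at
most $2M$ iterations in expectation. At the end the users hold the numbers
$1,\dots,M$ and all know $M$. It follows that
\[
E[Q]\le8M^2+\Bigl(1+\sum_\ell\pi_\ell\Bigr)
\bigl(1+M^2N\lceil\log_2N\rceil\bigr).
\]
The expected loss during signals and after stopping is thus at most
\begin{equation}\label{eq:sig}
CDc_s\Bigl(1+\sum_{\ell=s}^H\pi_\ell\Bigr).
\end{equation}

\emph{Other slots.} By (R1) the leader's inner set lies in every $O_i$. So in
the stopped run all assignments are played as sent. Let $\varepsilon_\ell$ be
the largest error $|\hat v_j(k)-v_j(k)|$ over $\mathcal A_\ell$ in round $\ell$.
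Let $\xi_\ell=\varepsilon_\ell$ if step~3 of round $\ell$ is reached and
$\varepsilon_\ell>\theta_\ell$, and let $\xi_\ell=0$ otherwise. Given that this
step is reached, (\ref{eq:azuma}) gives for $y\ge1$
\[
P(\varepsilon_\ell>y\theta_\ell)\le2MN(2MNz_\ell)^{-2y^2}\le z_\ell^{-y}.
\]
Taking $y=1$, and then integrating the tail, we obtain
\begin{equation}\label{eq:xi}
P(\xi_\ell>0)\le1/z_\ell,\qquad
E[\xi_\ell]\le2\pi_\ell\theta_\ell/z_\ell=2\pi_\ell/(T\theta_\ell).
\end{equation}

Let $W^*_\ell$ be the maximum of $W$ over $\mathcal K(\mathcal A_\ell)$. By (R1)
and (R2), $W^*_s=v^*$. On $\mathcal K(\mathcal A_\ell)$ we have
$|\hat W-W|\le M\varepsilon_\ell$. If $\varepsilon_\ell\le\theta_\ell$, then
$\mathcal C_\ell$ contains an allocation of welfare $W^*_\ell$. In any case it
contains a maximizer of $\hat W$, whose welfare is at least
$W^*_\ell-2M\varepsilon_\ell$. As
$\mathcal C_\ell\subseteq\mathcal K(\mathcal A_{\ell+1})$, this gives
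$W^*_{\ell+1}\ge W^*_\ell-2M\xi_\ell$.

Every $\kappa\in\mathcal C_\ell$ has
$W(\kappa)\ge W^*_\ell-2M\theta_\ell-2M\varepsilon_\ell$, and
$\varepsilon_\ell\le\theta_\ell+\xi_\ell$. Hence
\begin{equation}\label{eq:cand}
v^*-W(\kappa)\le4M\theta_\ell+2M\sum_{u=s}^\ell\xi_u
\qquad\text{for all }\kappa\in\mathcal C_\ell .
\end{equation}
Put $\Xi=\sum_u\xi_u$. Every witness in round $\ell$ has loss at most
$16M\theta_\ell+2M\Xi$. This follows from (R1) and (R2) if $\ell=s$, and from
(\ref{eq:cand}) if $\ell>s$. If all witnesses coincide, their common value is
the only member of $\mathcal K(\mathcal A_\ell)$. Its loss is then
$v^*-W^*_\ell\le2M\Xi$. Round $H+1$ is reached with probability at most $\pi_H$,
and $16M\theta_{H+1}T\le1024M/\theta_H$. By (\ref{eq:xi}), the expected loss of
the stopped run outside signals is therefore at most
\begin{equation}\label{eq:learn}
\sum_{\ell=s}^H\pi_\ell\,16M^2Nd_\ell\theta_\ell
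+\pi_H\frac{1024M}{\theta_H}+2MT\,E[\Xi]
\le CD\sum_{\ell=s}^H\pi_\ell\frac{\ln z_\ell}{\theta_\ell}.
\end{equation}

\emph{Rounds after $L$.} Suppose that $L<H$, so that $4M\theta_L<\Delta$. If
step~3 of round $L$ is reached and $\xi_s=\dots=\xi_L=0$, then by
(\ref{eq:cand}) the set $\mathcal C_L$ contains only the optimal allocation.
Round $L+1$ is then final. So for $\ell>L$,
\[
\pi_\ell\le\sum_{u\le L}1/z_u\le2/z_L .
\]
By (\ref{eq:sum1}) this gives
\[
\sum_{\ell>L}\pi_\ell\le\frac{2\ln z_L}{z_L}\le1,\qquad
\sum_{\ell>L}\pi_\ell\frac{\ln z_\ell}{\theta_\ell}
\le\frac{C\sqrt T}{z_L}\le\frac C{\theta_L}.
\]
If $L=H$ these sums are empty. For $\ell\le L$ we use $\pi_\ell\le1$. Then
(\ref{eq:sig}) is at most $CD(L-s+1)c_s$, and by (\ref{eq:sum2}) the right side
of (\ref{eq:learn}) is at most $CDc_L$. \qed
\end{proof}

\begin{lemma}\label{lem:master}
Let $\theta^\circ$ be the largest $\theta_\ell$ with $\ell\le L$ and $m_\ell<M$,
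and let $\theta^\circ=0$ if there is none. The regret of SOS satisfies
\[
R(T)\le CD\sum_{\ell=0}^L(L-\ell+1)c_\ell+4M\theta^\circ T .
\]
\end{lemma}

\begin{proof}
Follow the phases from phase $0$ for as long as $\ell\le L$, $m_\ell\ge M$ and
alternative (a) of Lemma~\ref{lem:phase} occurs. Every phase reached in this way
is regular, and each such phase $\ell\le L$ loses at most $CMNc_\ell$. The
sequence ends in one of four ways.
\begin{enumerate}
\item A regular phase $\ell\le L$ has $m_\ell<M$. By (\ref{eq:safe}) the
remaining loss is at most $4M\theta^\circ T$.
\item Neither (a) nor (b) occurs in a phase $\ell\le L$ with $m_\ell\ge M$. By
Lemma~\ref{lem:phase} and (\ref{eq:safe}), this adds at most
$12M^2N/\theta_\ell\le CDc_\ell$ to the regret for each $\ell$.
\item Alternative (b) occurs in a phase $s\le L$ with $m_s\ge M$. Then
Lemma~\ref{lem:two} bounds the remaining loss.
\item Phase $L+1$ is regular. If $4M\theta_L<\Delta$, every later slot has loss
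less than $\Delta$, and hence zero. Otherwise $L=H$, and the remaining loss is
at most $4M\theta_{H+1}T\le256M/\theta_H\le CDc_L$.
\end{enumerate}
Adding these contributions proves the lemma. \qed
\end{proof}

For a real number $a\ge7$, let SOS$_a$ be the policy that runs SOS afresh with
the horizons $T=16,32,64,\dots$, each for $T$ slots, using the guesses
\[
m_\ell=\bigl\lceil z_\ell^{1/(2a-2)}\bigr\rceil .
\]
This is a (C1) policy, and it needs no horizon.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $a\ge7$, all $M$, $N$ and
$n$, and all rewards satisfying (\ref{eq:model}), the regret of SOS$_a$
satisfies
\[
R(n)\le C\,(M^a+M^3N^2\ln N)\sqrt n .
\]
In addition, $R(n)=O(n^{3/a})$ on every fixed instance with $\Delta>0$.
\end{theorem}

\begin{proof}
Consider one run with horizon $T$. Since $2\le m_\ell\le2z_\ell^{1/12}$ and
$L-\ell+1\le\ln z_\ell$, we have
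\[
(L-\ell+1)c_\ell\le C z_\ell^{5/12}(\ln z_\ell)^5\sqrt{T/z_\ell}
=C\sqrt T\,\frac{(\ln z_\ell)^5}{z_\ell^{1/12}} .
\]
By (\ref{eq:sum1}) these terms sum to at most $C\sqrt T$. If $m_\ell<M$, then
$z_\ell<M^{2a-2}$, and so $\theta_\ell T=\sqrt{z_\ell T}<M^{a-1}\sqrt T$.
Lemma~\ref{lem:master} now bounds the regret of the run by $(CD+4M^a)\sqrt T$.
The runs that start by slot $n$ have $T\le16n$. Summing over them gives the
first claim.

Fix an instance with $\Delta>0$. Then $L$ is bounded independently of $T$. For
large $T$ we have $m_\ell\ge M$ for all $\ell\le L$, so $\theta^\circ=0$. By
Lemma~\ref{lem:master} the run has regret $O(T^{5/(2a-2)}(\ln T)^4)$. This is
$O(T^{3/a})$ because $a>6$. Summing over the runs gives the second claim. \qed
\end{proof}

The leader does not need to list $\mathcal C_\ell$. For each arm it is enough to
maximize $\hat W$ over the members of $\mathcal K(\mathcal A_\ell)$ that use the
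arm. Dynamic programming over the channels and the number of users already
placed does this in $O(NM^2)$ operations. So each round takes a number of
arithmetic operations polynomial in $M$ and $N$, besides averaging the rewards.

\section{Socially Optimal Allocation with Logarithmic Regret
(Known Bound on the Number of Users)}\label{sec:known}

We now run SOS with the same guess $m_\ell=m\ge2$ in all phases. Put
$B=Dm^5(\ln m)^3$. With $m=\max\{M,2\}$, the next theorem applies in particular
to case (C2) of \cite{tl11}, and it does not use the load observations available
there.

\begin{theorem}\label{thm:known}
Suppose that $m\ge M$, and read $1/\Delta$ as $+\infty$ if $\Delta=0$.
\begin{enumerate}
\item[(i)] SOS with horizon $T\ge16$ has regret
\[
R(T)\le CB\min\Bigl\{\sqrt T,\ \frac{M\ln(e+T\Delta^2)}\Delta\Bigr\}.
\]
\item[(ii)] Running SOS afresh with the horizons $T_u=16^{2^u}$, $u=0,1,\dots$,
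gives $R(n)\le CBM\ln(2n)/\Delta$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\theta^\circ=0$. Lemma~\ref{lem:master} and (\ref{eq:sum2}) give
$R(T)\le CB(\ln z_L)/\theta_L$. First,
$(\ln z_L)/\theta_L=\sqrt T(\ln z_L)/\sqrt{z_L}\le\sqrt T$. Second,
$1/\theta_L\le16M/\Delta$. For $L\ge1$ this holds because
$4M\theta_{L-1}\ge\Delta$, and for $L=0$ because $\Delta\le M$. Third, either
$L=H$ or $\theta_L<\Delta$, so $z_L\le\max\{256,T\Delta^2\}$. This proves (i).

Since $z_L\le T$, a run with horizon $T$ also has regret at most
$CBM(\ln T)/\Delta$. The sum of $\ln T_u$ over the runs that start by slot $n$
is at most $C\ln(2n)$. This proves (ii). \qed
\end{proof}

One can come arbitrarily close to (ii) without knowing $m$. Let $\omega(n)$ be
positive, nondecreasing and unbounded. In run $u$ use a guess $m^{(u)}$ that
increases to infinity so slowly that $(m^{(u)})^6=O(\omega(T_{u-1}))$. Only
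finitely many runs have $m^{(u)}<M$. So this (C1) policy has regret
$O(\omega(n)\ln n)$ on every instance with $\Delta>0$. We show next that the
factor $\omega(n)$ cannot be removed.

\section{Limits on the Achievable Regret}\label{sec:lower}

Both lower bounds use instances of the product model with independent channels
and nonincreasing IFs. We use the chain rule for relative entropy, and the
Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls}: for probability measures
$P,P'$ and any event $\mathcal E$,
\begin{equation}\label{eq:bh}
P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12\exp\bigl(-\mathrm{KL}(P\|P')\bigr).
\end{equation}

The first bound is the classical two-armed argument (see \cite{lr,ls}). We
include it only to confirm that it applies to every $M$ and $N$.

\begin{lemma}\label{lem:classic}
Let $0<\Delta\le1/4$ and $T\ge1$. Every policy, even a centralized one, has
$R(T)\ge\ln(T\Delta^2)/(30\Delta)$ on some instance with gap $\Delta$.
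\end{lemma}

\begin{proof}
Let $g_j\equiv1$. Channel $1$ has Bernoulli rates with mean $1/2$. Channel $2$
has Bernoulli rates with mean $1/2-\Delta$ under $P$ and $1/2+\Delta$ under
$P'$. All other rates are zero. Let $R,R'$ be the two regrets, and let $U$ count
the slots in which channel $2$ is used. Then
$\mathrm{KL}(P\|P')\le22\Delta^2E[U]\le22\Delta R$. Applying (\ref{eq:bh}) to
$\{U\ge T/2\}$ gives $R+R'\ge\frac14\Delta Te^{-22\Delta R}$. With
$y=\Delta\max\{R,R'\}$ we get $T\Delta^2\le8ye^{22y}\le e^{30y}$. \qed
\end{proof}

For $T\ge64$, the choice $\Delta=2/\sqrt T$ gives $R(T)\ge\sqrt T/60$. So the
rate in Theorem~\ref{thm:main} is optimal. For fixed $m$ and $N$, and
$\Delta\le1/4$, Theorem~\ref{thm:known}(i) is likewise optimal up to a constant
factor over the instances with gap at least $\Delta$.

The second bound is specific to an unknown number of users. Let $\mathcal I_M$
be the instance with $M$ users in which every rate has density $3(1-x)^2$ on
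$[0,1]$, and $g_j\equiv2^{-j}$. The rates have mean $1/4$. There is no
interference, the optimum puts everyone on channel $1$, and $\Delta=1/16$.
However, a user cannot quickly rule out that it belongs to a large crowd, each
member of which would gain slightly if it left.

\begin{theorem}\label{thm:lower}
Fix $N\ge2$, $M_0\ge1$ and a (C1) policy. Let $R_0(n)$ be its regret on
$\mathcal I_{M_0}$. Below, an instance means a product model instance with any
number of users, nonincreasing IFs and $\Delta>0$.
\begin{enumerate}
\item[(i)] If $R(n)=O(\sqrt n)$ on each instance, then $R_0(n)/\ln n\to\infty$.
In particular, no (C1) policy has regret $O(\ln n)$ on each instance.
\item[(ii)] If there are $A,a>0$ such that $R(n)\le AM^a\sqrt n$ for all
instances and all $n$, then $R_0(n)=\Omega(n^{1/(2a)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In $\mathcal I_M$ a user's rewards do not depend on what the others do. So the
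expected number $S(n)$ of slots up to $n$ that it spends away from channel $1$
does not depend on $M$. Clearly $R_0(n)\ge S(n)/16$.

Let $M\ge2$ and $\delta=1/(M-1)$. Obtain $\mathcal I'_M$ from $\mathcal I_M$ by
setting $g_1(k)=(1+\delta)/2$ for $k<M$. Its unique optimum has $M-1$ users on
channel $1$ and one on channel $2$, with welfare
$(M-1)(1+\delta)/8+1/16=M/8+1/16$. Putting everyone on channel $1$ now has loss
$1/16$.

Let $P$ and $P'$ be the laws of all actions and rewards up to slot $n$ in
$\mathcal I_M$ and $\mathcal I'_M$. Given the actions in a slot, the two reward
laws differ only if $0<K_1(t)<M$. In that case all users on channel $1$ see one
and the same number. It is distributed as $r/2$ under $P$ and as $(1+\delta)r/2$
under $P'$, where $r$ has density $3(1-x)^2$.

The density of $(1+\delta)r$ is $3(1+\delta-x)^2/(1+\delta)^3$ on
$[0,1+\delta]$. We have $E[(1-r)^{-1}]=3/2$ and $E[(1-r)^{-2}]=3$. Using
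$y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$, the relative entropy in such a slot is
\[
3\ln(1+\delta)-2E\ln\Bigl(1+\frac\delta{1-r}\Bigr)
\le3\delta-2\Bigl(\frac{3\delta}2-\frac{3\delta^2}2\Bigr)=3\delta^2 .
\]
Let $U$ count the slots $t\le n$ with $K_1(t)<M$. Under $P$ we have
$E[U]\le MS(n)$. The chain rule gives
\[
\mathrm{KL}(P\|P')\le3\delta^2MS(n)\le12S(n)/M .
\]

The regrets on the two instances satisfy $R_M(n)\ge\frac n{32}P(U\ge n/2)$ and
$R'_M(n)\ge\frac n{32}P'(U<n/2)$. By (\ref{eq:bh}), for all $M\ge2$ and all $n$,
\begin{equation}\label{eq:key}
S(n)\ge\frac M{12}\,\ln\frac n{64\,(R_M(n)+R'_M(n))} .
\end{equation}

In case (i), (\ref{eq:key}) gives $\liminf_nS(n)/\ln n\ge M/24$. Since $M$ is
arbitrary, $S(n)/\ln n\to\infty$.

In case (ii), take $M=\lfloor(\sqrt n/(256A))^{1/a}\rfloor$, which is at least
$2$ for large $n$. Then $64(R_M(n)+R'_M(n))\le n/2$, and (\ref{eq:key}) gives
$S(n)\ge(M\ln2)/12=\Omega(n^{1/(2a)})$. \qed
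\end{proof}

Fix $N$ and $a\ge7$, and consider the (C1) policies with worst-case regret
$O(M^a\sqrt n)$. By Theorems~\ref{thm:main} and \ref{thm:lower}, the best
exponent of $n$ that such a policy can have on all fixed instances with
$\Delta>0$ lies between $1/(2a)$ and $3/a$.

\section{Conclusion}\label{sec:conc}

Anonymous users who see only their own rewards can approach the social optimum
with worst-case regret of order $\sqrt n$, for arbitrary interference and with a
constant polynomial in $M$ and $N$. Load observations do not improve this order.
A bound on the number of users does matter, since it decides whether logarithmic
regret is possible on all instances with a unique optimum. We have not optimized
the absolute constants or the powers of $M$ and $N$, and the best powers remain
open. The proofs use a common starting slot and user-independent mean rewards.
It would be interesting to know whether the common start is needed.

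\end{document}
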